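\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Universality of Correlations between Nearby Temperatures\\
in Chiral Random Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the universality of the joint microscopic spectrum of a chiral
random Dirac operator at finitely many temperatures that differ by
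$O(N^{-1/2})$. The off-diagonal block of the operator is $X+A+N^{-1/2}B$.
The complex Gaussian matrix $X$ is the same at all temperatures, and $A$ and
the various $B$ are deterministic matrices of bounded norm. If the chiral
condensate is bounded below, then for any fixed topological charge and number
of massive flavors the joint limit depends on the deterministic matrices only
through one explicit Hermitian form. At the chiral transition, for zero
topological charge and bounded $A^{-1}$, it depends only on one complex number
for each $B$. In the quenched theory with zero topological charge, the first
result extends to i.i.d.\ entries that have all moments and match the complex
Gaussian to second order. So does the second, if $A$ and $B$ are multiples of
the identity.
\end{abstract}

\section{Introduction}

In a phase with broken chiral symmetry, the smallest eigenvalues of a Dirac
operator are expected to follow chiral random matrix theory, with the
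condensate as the only free parameter. Jackson, \c Sener and Verbaarschot
\cite{JSV} tested this for an operator with off-diagonal block $X+t\mathbf 1$,
where $X$ is a complex Gaussian matrix and $t$ is a schematic temperature.
They found that for $t<1$ all quenched microscopic correlation functions
depend on $t$ only through the scale $\sqrt{1-t^2}$.

This result has been extended in several directions. Guhr and Wettig
\cite{GW} treated a general deterministic matrix. Massive flavors were added
in \cite{SWG}, and Akemann and W\"urfel \cite{AW} obtained universality below
the transition for any number of flavors and any topological charge. The
kernel at the critical point was derived in \cite{KMW,FL}. Non-Gaussian
entries were treated in \cite{TV,CL,CESreal}. Each of these universality
statements describes the spectrum at one value of the temperature.

They leave open how the spectra of the \emph{same} random configuration at
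different temperatures are correlated. This is the chiral version of the
parametric problem of Simons and Altshuler \cite{SA}. Cipolloni, Erd\H os and
Schr\"oder \cite{CESreal,CESmeso} proved that the small singular values of
$X-z_1$ and $X-z_2$ decorrelate when $|z_1-z_2|$ exceeds $N^{-1/2}$ by a power
of $N$. At distance $N^{-1/2}$, the results known to us use a \emph{random}
perturbation. The model $X+bN^{-1/2}X'$ with an independent Gaussian $X'$ was
solved for two values of $b$ by Akemann, Damgaard, Osborn and Splittorff
\cite{ADOS}. Basile and Akemann \cite{BA} matched it with chiral perturbation
theory for any number of values. They also stated, without giving the
derivation, that $X'$ may be replaced by the identity. More recently, Vianna
\cite{Vianna} found the limit of the determinant of such pencils for
non-Gaussian $X$ and $X'$.

Our aim is to prove universality of the full joint law on this scale, for
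deterministic perturbations of a deterministic background. Theorem~\ref{t1}
covers the broken phase, with massive flavors and topology. In the model of
\cite{JSV} it says that the joint limit of the rescaled spectra at the
temperatures $t+b_j/\sqrt N$, $j=1,\dots,k$, is the same for all $t<1$. The
universality found in \cite{JSV} is the case $k=1$. Theorem~\ref{t2} gives the
joint limit across the critical window at zero topological charge, and shows
that it too is universal. Theorem~\ref{t3} removes the Gaussian assumption in
the quenched theory with zero topological charge; at the critical point it
does so for scalar shifts.

The proof does not involve a choice of integration domain for supermatrices,
which is the conjectural step in \cite{JSV}. As in the work of Fyodorov and
Strahov \cite{FS}, bosons are described by their Gram matrix and only the
fermions are decoupled. The treatment of integrals at fixed Gram matrix by
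concentration of quadratic forms, and its use with a small Gaussian component,
follow ideas of Maltsev and Osman \cite{MO} on complex eigenvalues. The
identity (\ref{border}) below, which isolates the coupling of bosons and
fermions, lets us handle both phases in one calculation.

Section 2 defines the model and a partition function, which is reduced exactly
in section 3. The fermionic and bosonic integrals are evaluated in sections 4
and 5. Theorems \ref{t1} and \ref{t2} are derived in section 6, and
Theorem~\ref{t3} in section 7. Two auxiliary estimates are proved in the
appendix.

\section{The model and its partition function}

Fix an integer $\nu\ge0$, the topological charge. Until section 7, $X$ is an
$(N+\nu)\times N$ matrix of independent centered circular complex Gaussians
with $\E|X_{ik}|^2=1/N$. For deterministic matrices $A,B$ of the same shape
let
\begin{equation}
D(B)=\begin{pmatrix}0&Y(B)\\ Y(B)^*&0\end{pmatrix},\qquad
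Y(B)=X+A+N^{-1/2}B .
\end{equation}
Apart from $\nu$ zero modes, the eigenvalues of $D(B)$ are plus and minus the
singular values of $Y(B)$. We write $\av{O}=N^{-1}\tr O$. Given a scale
$\Xi>0$, put
\[
H=(A^*A+\Xi^2)^{-1},\quad \tilde H=(AA^*+\Xi^2)^{-1},\quad
\kappa=\av{H^2},\quad \omega=N\Xi^2,
\]
\begin{equation}\label{forms}
\begin{gathered}
z(B)=\kappa^{-1/2}\av{H^2A^*B},\qquad
K(B,B')=\Xi^2\av{B^*\tilde HB'H},\\
F(B,B')=K(B,B')+\overline{z(B)}\,z(B').
\end{gathered}
\end{equation}
The Hermitian forms $K$ and $F$ are positive semidefinite. We consider one $A$
and a fixed number of matrices $B$, all depending on $N$, under one of the
following assumptions.

\begin{itemize}
\item[(I)] \emph{Broken phase.} The equation $\av H=1$ has a solution $\Xi>0$,
the condensate. The numbers $\|A\|$, $\|B\|$ and $1/\Xi$ are at most
$N^{o(1)}$, and $F(B,B)=O(1)$.
\item[(II)] \emph{Critical window.} We have $\nu=0$ and $\av{(A^*A)^{-1}}=1$.
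The norms $\|A\|$, $\|A^{-1}\|$ and $\|B\|$ are $O(1)$. The scale $\Xi$ is
defined by $N\Xi^4\kappa=1$, so that $\Xi\sim(N\av{(A^*A)^{-2}})^{-1/4}$.
\end{itemize}

Condition (I) holds in particular when $\|A\|$, $\|B\|$ and $1/\Xi$ are
bounded. In (II), a deviation of order $N^{-1/2}$ from criticality can be
absorbed in $B$. Set $\theta=0$ in case (I) and $\theta=1$ in case (II). In
both cases $\Xi\le1$, the quantities $z$, $K$ and $1/\kappa$ are bounded, and
$H^{\pm1}$ and $\tilde H$ have norm at most $N^{o(1)}$. Moreover
\begin{equation}\label{theta}
\sqrt{N/\kappa}\,(1-\av H)=\theta+O(N^{-1/2+o(1)}),\qquad
\sqrt{N/\kappa}\;\omega^{-1}=\theta+O(N^{-1/2+o(1)}).
\end{equation}
In case (II) the first relation follows from
$1-\av H=\Xi^2\av{(A^*A)^{-1}H}$.

Up to a constant factor, a quark of microscopic mass $\mu>0$ contributes the
determinant
\[
\Delta(B,\mu)=\det\big(Y(B)^*Y(B)+\mu^2/(N\Xi)^2\big).
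\]
Take matrices $B^{(1)},\dots,B^{(k+N_f)}$. The first $k$ label the observed
spectra. The others belong to $N_f\ge0$ sea quarks with fixed masses
$\mu^{(j)}>0$. The ensemble average is
\[
\E_W[\,\cdot\,]=\E[W\,\cdot\,]/\E W,\qquad
W=\prod_{j>k}\Delta(B^{(j)},\mu^{(j)}).
\]
Let $\lambda^{(j)}_1\le\dots\le\lambda^{(j)}_N$ be the singular values of
$N\Xi\,Y(B^{(j)})$, and let $\rho_j=\sum_i\delta_{\lambda_i^{(j)}}$. The mixed
correlation functions are the measures
\begin{equation}\label{corr}
\E_W\big[\rho_{j_1}(dx_1)\cdots\rho_{j_r}(dx_r)\big],\qquad
r\ge1,\quad 1\le j_1,\dots,j_r\le k .
\end{equation}
We say that the \emph{joint microscopic limit exists} if
$(\rho_1,\dots,\rho_k)$ converges in distribution, for the vague topology on
$[0,\infty)$, and all measures (\ref{corr}) converge vaguely to those of the
limit.

We shall obtain this limit from the partition function with $p$ fermions and
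$n$ bosons,
\begin{equation}\label{Z}
\cZ=\E\;\frac{\prod_{f=1}^p\Delta(B_f,\mu_f)}
{\prod_{a=1}^n\Delta(B'_a,\mu'_a)} .
\end{equation}
Here $B_f$ and $B'_a$ obey (I) or (II), and the masses lie in a fixed compact
subset of $(0,\infty)$. The indices $f,g$ refer to fermions and $a,b$ to
bosons. We write $\mu,\mu',z,z'$ for the diagonal matrices with entries
$\mu_f,\mu'_a,z(B_f),z(B'_a)$, and
\[
m=\mu/(N\Xi),\qquad A_f=A+N^{-1/2}B_f,\qquad A'_a=A+N^{-1/2}B'_a .
\]

\section{Exact reduction of the partition function}

All formulas in this section hold at finite $N\ge n$. For each boson we use
\[
\Delta(B'_a,\mu'_a)^{-1}=\Big(\frac{N\omega}\pi\Big)^N\int_{\C^N}d\psi_a\,
\exp\big(-N\omega|Y(B'_a)\psi_a|^2-\mu_a'^2|\psi_a|^2\big).
\]
Form the matrices $\psi=(\psi_1,\dots,\psi_n)$ and
$L=(A'_1\psi_1,\dots,A'_n\psi_n)$, and let
\[
R=\psi^*\psi,\qquad S=R+\omega^{-1},\qquad
\Gamma=(1+\omega\psi\psi^*)^{-1}=1-\psi S^{-1}\psi^* .
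\]
Completing the square in $X$ gives, for every polynomial $u$ in $X$ and
$\bar X$,
\begin{equation}\label{square}
\E\big[e^{-N\omega\tr(X\psi+L)^*(X\psi+L)}u(X)\big]
=\frac{e^{-N\tr LS^{-1}L^*}}{\det(\omega S)^{N+\nu}}\;
\E\,u\big(X\Gamma^{1/2}-LS^{-1}\psi^*\big).
\end{equation}
We take for $u$ the numerator of (\ref{Z}) and call the last expectation
$I(\psi)$. Let $M=\bigoplus_f(A_f-LS^{-1}\psi^*)$, and let $\sigma$ be a
$p\times p$ matrix of independent circular Gaussians of variance $1/N$. Then
\begin{equation}\label{dual}
I(\psi)=(\det m)^{-\nu}\,\E_\sigma\det\cD,\qquad
\cD=\begin{pmatrix}(\sigma+m)\otimes1&M\\
-M^*&\sigma^*\otimes\Gamma+m\otimes1\end{pmatrix}.
\end{equation}
This is the usual decoupling of fermions. Indeed,
$m_f^\nu\det(Y^*Y+m_f^2)
=\det\left(\begin{smallmatrix}m_f&Y\\-Y^*&m_f\end{smallmatrix}\right)$
is a Gaussian integral over two Grassmann vectors $\alpha_f,\beta_f$. The
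average over $X$ on the left of (\ref{dual}) and the average over $\sigma$ on
the right both produce the factor
$\exp\big(N^{-1}\sum_{f,g}(\bar\alpha_f\alpha_g)
(\bar\beta_g\Gamma\beta_f)\big)$.

Next we fix $R$ and substitute $\psi=\phi S^{1/2}$. Then
$LS^{-1/2}=\cA\phi$, where $\cA$ is the linear map
\begin{equation}\label{calA}
\cA\phi=\sum_aA'_a\phi P_a=A\phi+N^{-1/2}\cB\phi,\qquad
\cB\phi=\sum_aB'_a\phi P_a,\qquad P_a=S^{1/2}e_ae_a^*S^{-1/2}.
\end{equation}
Adjoints of such maps refer to the Hilbert--Schmidt product. Give
$\phi\in\C^{N\times n}$ the circular Gaussian law with covariance $\cC/N$,
where $\cC=(\cA^*\cA+\Xi^2)^{-1}$, and define the unnormalized average
\[
\E_R[u]=\E\big[\delta(\phi^*\phi-1+\omega^{-1}S^{-1})\,u(\phi)\big].
\]
The substitution gives a factor $(\det S)^N$ from $d\psi$ and a factor
$(\det S)^{-n}$ from $\delta(\psi^*\psi-R)$. On the support of the delta
function, $N\Xi^2\tr\phi^*\phi=n\omega-\tr S^{-1}$. Therefore
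\begin{equation}\label{exact}
\cZ=\omega^{-n\nu}e^{n\omega}\int_{R>0}dR\;
\frac{e^{-\tr\mu'^2R-\tr S^{-1}}}{(\det S)^{\nu+n}\det(\cA^*\cA+\Xi^2)}\;
\E_R\big[I(\phi S^{1/2})\big].
\end{equation}

It remains to extract the dependence of $\det\cD$ on $\psi$. Let $\cD_1$ be
$\cD$ at $\psi=0$. Let $\Upsilon_f$ be the matrix with columns
$(B_f-B'_a)\psi_a$, and introduce three matrices with $pn$ columns,
\[
\Psi=\binom{0}{1_p\otimes\psi},\qquad
\Lambda=\binom{1_p\otimes L}{0},\qquad
\Upsilon=\binom{\bigoplus_f\Upsilon_f}{0}.
\]
From now on we omit tensor products with identity matrices. We have
\[
\cD=\cD_1-\Lambda S^{-1}\Psi^*+\Psi S^{-1}\Lambda^*-\Psi\sigma^*S^{-1}\Psi^*,
\]
so that, by the Schur complement formula,
\[
(\det S)^{2p}\det\cD=\det\begin{pmatrix}\cD_1&\Lambda&\Psi\\
\Lambda^*&\sigma^*S&-S\\ \Psi^*&S&0\end{pmatrix}.
\]
With $\sigma_m=\sigma^*+m$, the definitions give
$\Psi^*\Lambda=\Psi^*\Upsilon=0$, $\Psi^*\Psi=R$ and
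\[
\cD_1\Psi=\Lambda+N^{-1/2}\Upsilon+\Psi\sigma_m,\qquad
\Psi^*\cD_1=-\Lambda^*-N^{-1/2}\Upsilon^*+\sigma_m\Psi^* .
\]
To the second block column add the first times $-\Psi$ and the third times
$\sigma_m$. Then, to the second block row, add $\Psi^*$ times the first and
$-\sigma_m$ times the third. The matrix becomes
\[
\begin{pmatrix}\cD_1&-N^{-1/2}\Upsilon&\Psi\\
-N^{-1/2}\Upsilon^*&-mS-\sigma_m/\omega&-1/\omega\\
\Psi^*&1/\omega&0\end{pmatrix}.
\]
Whenever $\cG=\cD_1^{-1}$ exists, a second Schur complement yields
\begin{equation}\label{border}
\det\cD=\frac{\det\cD_1\,\det J}{N^{pn}(\det S)^{2p}},\qquad
J=\begin{pmatrix}NmS+\sigma_m/\Xi^2+\Upsilon^*\cG\Upsilon&
\Upsilon^*\cG\Psi-\sqrt N/\omega\\
\Psi^*\cG\Upsilon+\sqrt N/\omega&\Psi^*\cG\Psi\end{pmatrix}.
\end{equation}
The small factor $N^{-pn}$ is now explicit, and $J$ will be needed only to
leading order.

\section{Integration over the fermionic block}

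In this section we show that the $\sigma$-integral concentrates near
$\sigma^*\sigma=\Xi^2$. Fix a small $\epsilon>0$ and let $N$ be large. We
write $x\lesssim y$ if $\|x\|\le N^{C\epsilon}y$, and $x\approx y$ if
$x-y\lesssim N^{-1/4}$. Exponents $C$ depend only on $p,n,\nu$. Note that
$\Xi^{-1}\lesssim N^{1/4}$ in both cases. Define
\begin{gather*}
c(B)=2\sqrt N\re\av{HA^*B}-\re\av{(HA^*B)^2},\\
\Omega(B)=\omega^\nu e^{-\omega+c(B)}\det(A^*A+\Xi^2),\qquad
\Omega_F=(N/\kappa)^{p^2/2}\prod_f\Omega(B_f).
\end{gather*}
We use the polar decomposition $\sigma=U(\sigma^*\sigma)^{1/2}$ and the
variables
\[
d=\|\sigma^*\sigma-\Xi^2\|,\qquad
h=\sqrt{N\kappa}\,(\sigma^*\sigma-\Xi^2),\qquad s=U(1+\theta h)^{1/2}.
\]
The fermionic action is
\begin{equation}\label{LF}
\cL_F=\theta\tr h+\tfrac12\tr h^2+\tr(zUhU^*+\bar zh)-\tr\mu(s+s^*)
-\sum_{f,g}K(B_f,B_g)|s_{gf}|^2 .
\end{equation}
Since $z$, $K$ and $\mu$ are bounded, $|e^{-\cL_F}|=O(e^{-\tr h^2/4})$.

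\begin{lemma}\label{lF}
For a suitable constant $C_1$, call $d\le N^{-1/2+C_1\epsilon}$ the central
region.

(a) In the central region $\sigma/\Xi\approx s$,
\begin{equation}\label{G}
\cG-\begin{pmatrix}\sigma^*\tilde H&-AH\\ HA^*&\sigma H\end{pmatrix}
\lesssim N^{-1/2},
\end{equation}
and, with Haar measure $dU$ and a constant $c_p>0$,
\[
(\det m)^{-\nu}\det\cD_1\;\mathbb P(d\sigma)
=c_p\,\Omega_F\Big(\frac{\det s}{\det\mu}\Big)^{\nu}e^{-\cL_F}
\big(1+O(N^{-1/4+C\epsilon})\big)\,dU\,dh .
\]

(b) For every $\psi$ we have $|I(\psi)|\le\Omega_F(N+\|R\|)^C$. The part of
(\ref{dual}) from outside the central region is at most $e^{-N^\epsilon}$
times this bound.
\end{lemma}

\begin{proof}
Write $\cD_1=\cD_0+V$, where
$\cD_0=\left(\begin{smallmatrix}\sigma&A\\-A^*&\sigma^*\end{smallmatrix}\right)$.
The remainder $V$ contains $m$ and the $N^{-1/2}B_f$, so
$\|V\|\le\delta:=N^{-1/2+\epsilon}$. One checks that
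$\cD_0^*\cD_0=\diag(\sigma^*\sigma+AA^*,\sigma\sigma^*+A^*A)$ and
\begin{equation}\label{inv}
\cD_0^{-1}=\begin{pmatrix}
\sigma^*(\sigma\sigma^*+AA^*)^{-1}&-A(\sigma^*\sigma+A^*A)^{-1}\\
(\sigma\sigma^*+A^*A)^{-1}A^*&\sigma(\sigma^*\sigma+A^*A)^{-1}\end{pmatrix}.
\end{equation}
With $\ell(v)=v-\av{\log(A^*A+v)}$ we also have
\[
e^{-N\tr\sigma^*\sigma}\det\cD_0=(\det\sigma)^\nu e^{-N\tr\ell(\sigma^*\sigma)}.
\]
If $d\le N^{-1/6}$, then $\cD_0^{-1}\lesssim1$ and hence $\cG\lesssim1$. In
case (I) this holds because $\sigma^*\sigma\ge\Xi^2/2$, and in case (II)
because $A^{-1}$ is bounded.

(a) In case (II), $\sigma/\Xi=s$ exactly. In case (I),
$\sigma/\Xi\approx U=s$. The bound (\ref{G}) follows from (\ref{inv}) and the
resolvent identity. For square complex matrices, $d\sigma$ is a constant
multiple of $dU\,d(\sigma^*\sigma)$. Together with the Gaussian normalization
$(N/\pi)^{p^2}$, this gives $c_p(N/\kappa)^{p^2/2}dU\,dh$. Since
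$\ell'(\Xi^2)=1-\av H$ and $\ell''(\Xi^2)=\kappa$, Taylor's formula and
(\ref{theta}) give
\[
N\tr\ell(\sigma^*\sigma)\approx pN\ell(\Xi^2)+\theta\tr h+\tfrac12\tr h^2 .
\]
Now expand $\log\det(1+\cD_0^{-1}V)$. The terms of order three and higher are
$\lesssim N\delta^3$. In the first two terms we insert
\[
(\sigma^*\sigma+A^*A)^{-1}=H-(N\kappa)^{-1/2}h\otimes H^2+O(N^{-1+C\epsilon})
\]
and its analogue for $\sigma\sigma^*$, in which $h$ is replaced by $UhU^*$.
The result is
\begin{align*}
\tr\cD_0^{-1}V&\approx2\sqrt N\sum_f\re\av{HA^*B_f}
-\tr(zUhU^*+\bar zh)+\tr\mu(s+s^*),\\
-\tfrac12\tr(\cD_0^{-1}V)^2&\approx-\sum_f\re\av{(HA^*B_f)^2}
+\sum_{f,g}K(B_f,B_g)|s_{gf}|^2 .
\end{align*}
In the second line, the terms that contain $m$ are
$\lesssim N\|m\|\delta\lesssim N^{-1/4}$. This proves (a), for any fixed
$C_1$.

(b) The function $\ell$ is convex, $\ell''(v)\ge(\|A\|^2+v)^{-2}$, and
$\ell'(\Xi^2)\lesssim N^{-1/2}$. Hence, for all $v>0$,
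\begin{equation}\label{convex}
N[\ell(v)-\ell(\Xi^2)]\ge
N^{1-C\epsilon}\min\big(|v-\Xi^2|^2,|v-\Xi^2|\big)-N^{C\epsilon}.
\end{equation}
The difference $\cD-\cD_1$ has rank at most $2pn$. Since
$\|S^{-1}\|\le\omega\le N$, its norm is at most $(N+\|R\|+\|\sigma\|)^C$.

Let $d\le N^{-1/6}$. Then $|\det\cD|\le(N+\|R\|)^C|\det\cD_1|$, so (a) bounds
the central region. The expansion used in (a) also gives
\[
\log\det(1+\cD_0^{-1}V)-\sum_fc(B_f)\lesssim1+\sqrt N\,d .
\]
If $C_1$ is large, (\ref{convex}) outweighs this by more than $N^{2\epsilon}$
outside the central region.

Let $d>N^{-1/6}$. By Weyl's inequalities for the singular values
$\mathsf s_i$,
\[
|\det\cD|\le(\|\cD\|/\delta)^{2pn}\prod_i(\mathsf s_i(\cD_0)+\delta).
\]
Using $(\sqrt x+\delta)^2\le(1+\delta)(x+\delta)$, we obtain
\[
e^{-N\tr\sigma^*\sigma}|\det\cD|\le(N+\|R\|+\|\sigma\|)^C\,
e^{2pN\delta-N\tr\ell(\sigma^*\sigma+\delta)} .
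\]
Both $N\delta$ and $c(B_f)$ are $\lesssim\sqrt N$. The gain from
(\ref{convex}) is at least $N^{2/3-C\epsilon}(1+d)$. Integration over $\sigma$
completes the proof.
\end{proof}

\section{Integration over the bosonic block}

We now evaluate (\ref{exact}). Consider first the region
$\|R\|,\|R^{-1}\|\le N^\epsilon$. There $S\approx R$ and $P_a\lesssim1$. We
have
\[
\tr P_a=1,\quad P_aP_b=\delta_{ab}P_a,\quad
\tr P_bP_a^*=S_{ab}(S^{-1})_{ba},\quad 1-AHA^*=\Xi^2\tilde H .
\]
With these identities, an expansion to second order in $N^{-1/2}\cB$ gives
\begin{equation}\label{bdet}
\log\det(\cA^*\cA+\Xi^2)\approx n\log\det(A^*A+\Xi^2)+\sum_ac(B'_a)
+\sum_{a,b}K(B'_a,B'_b)R_{ab}(R^{-1})_{ba}.
\end{equation}
The last sum is nonnegative by the Schur product theorem. Similarly,
\[
\cC=H-N^{-1/2}H(A^*\cB+\cB^*A)H+O(N^{-1+C\epsilon}),
\]
and therefore
\[
\E\,\phi^*\phi=\av H-\sqrt{\kappa/N}\,
\big(S^{1/2}z'S^{-1/2}+S^{-1/2}\bar z'S^{1/2}\big)+O(N^{-1+C\epsilon}).
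\]
The local limit theorem of Lemma~\ref{lG}(b) and (\ref{theta}) now give
\begin{equation}\label{lclt}
\Big(\frac{2\pi\kappa}N\Big)^{n^2/2}\E_R[1]\approx e^{-\tr\xi^2/2},\qquad
\xi=\theta(1-R^{-1})+R^{1/2}z'R^{-1/2}+R^{-1/2}\bar z'R^{1/2}.
\end{equation}
Accordingly, the bosonic action is
\begin{equation}\label{LB}
\cL_B=\tr\mu'^2R+\tr R^{-1}
+\sum_{a,b}K(B'_a,B'_b)R_{ab}(R^{-1})_{ba}+\tfrac12\tr\xi^2 .
\end{equation}

Next take $\sigma$ in the central region and insert (\ref{G}) in $J$. The
entries of $J$ then involve finitely many forms $\psi^*O\psi$, with matrices
$O\lesssim1$ that do not depend on $\sigma$. By Lemma~\ref{lG}(c),
$\psi^*O\psi\approx\av{HO}R$ for all of them, outside a set of $\E_R$-measure
at most $N^Ce^{-N^\epsilon}$. By Lemma~\ref{lF}(b) this set is negligible in
(\ref{exact}). Multiply the first block row and column of $J$ by $\Xi^{1/2}$,
and the second by $(\Xi\kappa)^{-1/2}$. The error from (\ref{G}) is then
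$\lesssim N^{-1/2}/\Xi\lesssim N^{-1/4}$. Using (\ref{theta}) once more, we
find
\begin{equation}\label{J}
\kappa^{-pn}\det J\approx\det\begin{pmatrix}T&-Q^*\\Q&s\otimes R\end{pmatrix},
\end{equation}
where the $pn\times pn$ matrices $T$ and $Q$ have the entries
\begin{equation}\label{TQ}
\begin{aligned}
T_{fa,gb}&=\delta_{fg}\mu_fR_{ab}
+(s^*)_{fg}\big[\delta_{ab}+R_{ab}K(B_f-B'_a,B_g-B'_b)\big],\\
Q_{fa,gb}&=\delta_{fg}\big[\theta\delta_{ab}+R_{ab}(z_f-z'_b)\big].
\end{aligned}
\end{equation}

Consider finally the remaining values of $R$. By Lemma~\ref{lT}, and by
(\ref{bdet}) for a single boson, we have for \emph{all} $R>0$
\[
\det(\cA^*\cA+\Xi^2)\ge\prod_a\det(A_a'^*A'_a+\Xi^2)
\ge\tfrac12\prod_ae^{c(B'_a)}\det(A^*A+\Xi^2).
\]
Lemma~\ref{lG}(a) gives $\E_R[1]\le(N+\|R\|)^C$. With Lemma~\ref{lF}(b), the
integrand of (\ref{exact}), prefactor included, is thus at most
\[
\frac{\Omega_F}{\prod_a\Omega(B'_a)}\,(N+\|R\|)^C\,
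e^{-\tr\mu'^2R-\tr S^{-1}} .
\]
In the remaining region, $\|R\|>N^\epsilon$ or $\|S^{-1}\|>N^\epsilon/2$. Its
contribution, divided by $\Omega_F/\prod_a\Omega(B'_a)$, is therefore smaller
than any power of $N$.

We now insert (\ref{border}), Lemma~\ref{lF}, (\ref{bdet}), (\ref{lclt}) and
(\ref{J}) in (\ref{exact}). Every error $N^{-1/4+C\epsilon}$ multiplies a
function bounded by a polynomial in $\|R\|$, $\|R^{-1}\|$ and $\|h\|$ times
\[
\exp\big(-\tr\mu'^2R-\tr R^{-1}-\tr h^2/4\big).
\]
The same bound allows us to remove the cutoffs on $R$ and $h$ in the main
term. Choosing $\epsilon$ small, we arrive at the following result.

\begin{proposition}\label{p}
Under (I) or (II), uniformly in the data that obey given bounds,
\[
\cZ=\Big(\frac N\kappa\Big)^{(p-n)^2/2}\,
\frac{\prod_f\Omega(B_f)}{\prod_a\Omega(B'_a)}\;
\big[Z_{p|n}+O(N^{-1/5})\big],
\]
where, with a constant $c_{p,n}>0$ that depends only on $p$ and $n$,
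\begin{equation}\label{Zlim}
Z_{p|n}=\frac{c_{p,n}}{(\det\mu)^\nu}\int_{R>0}\!dR\int_{U(p)}\!dU
\int_{1+\theta h>0}\!dh\;
\frac{(\det s)^\nu\,e^{-\cL_F-\cL_B}}{(\det R)^{\nu+n+2p}}
\det\begin{pmatrix}T&-Q^*\\Q&s\otimes R\end{pmatrix}.
\end{equation}
\end{proposition}

By dominated convergence, $Z_{p|n}$ is continuous in the positive masses and
in the values of $z$ and $K$.

\section{Correlation functions at several temperatures}

In this section we identify the parameters on which (\ref{Zlim}) depends, and
then pass from the partition function to the eigenvalues.

In case (I) we have $s=U$, and the integral over $h$ is Gaussian. It gives a
constant times
\[
\exp\Big(\sum_f\re z_f^2+\sum_{f,g}\bar z_fz_g|U_{gf}|^2\Big).
\]
For the bosons,
\[
\tfrac12\tr\xi^2=\sum_a\re z_a'^2+\sum_{a,b}\bar z'_az'_bR_{ab}(R^{-1})_{ba}.
\]
The determinant in (\ref{Zlim}) equals
$\det(U\otimes R)\det\big(T+Q^*(U^*\otimes R^{-1})Q\big)$. In each of these
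three places, $K$ is completed to the form $F$ of (\ref{forms}). Up to a
positive constant depending on $p,n$ and the factor
$\exp(\re\tr z^2-\re\tr z'^2)$, the integral $Z_{p|n}$ thus equals
\begin{equation}\label{ZI}
\begin{split}
&(\det\mu)^{-\nu}\int_{R>0}dR\int_{U(p)}dU\,
\frac{(\det U)^{\nu+n}}{(\det R)^{\nu+n+p}}\;
e^{\tr\mu(U+U^*)-\tr\mu'^2R-\tr R^{-1}}\\
&\qquad\times\exp\Big(\sum_{f,g}F(B_f,B_g)|U_{gf}|^2
-\sum_{a,b}F(B'_a,B'_b)R_{ab}(R^{-1})_{ba}\Big)\\
&\qquad\times\det\Big[\delta_{fg}\mu_fR_{ab}+(U^*)_{fg}
\big(\delta_{ab}+R_{ab}F(B_f-B'_a,B_g-B'_b)\big)\Big]_{fa,gb}.
\end{split}
\end{equation}
As a check, take $p=n=1$, $\nu=0$, $B_1=B'_1$ and $\mu=\mu'$. Then (\ref{ZI})
is the Bessel Wronskian $2\mu(I_1K_0+I_0K_1)(2\mu)=1$. In case (II) we have
$K=O(N^{-1/2})$, so only the numbers $z(B)$ survive in (\ref{Zlim}). These
observations lead to our main results.

\begin{theorem}\label{t1}
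Let $X$ be Gaussian, and fix $\nu$, $k$, $N_f$ and the positive sea masses.
Assume (I), and suppose that $F(B^{(j)},B^{(l)})\to F_{jl}$ for
$1\le j,l\le k+N_f$. Then the joint microscopic limit exists. It depends on
$A$ and the $B^{(j)}$ only through the matrix $(F_{jl})$. In particular, it
equals the limit at $A=0$ for any bounded matrices with
$\av{B^{(j)*}B^{(l)}}\to F_{jl}$.
\end{theorem}

\begin{theorem}\label{t2}
Let $X$ be Gaussian, and fix $k$, $N_f$ and the positive sea masses. Assume
(II), so that $\nu=0$, and suppose that $z(B^{(j)})\to z^{(j)}\in\C$ for
$1\le j\le k+N_f$. Then the joint microscopic limit exists. It depends on $A$
and the $B^{(j)}$ only through the numbers $z^{(j)}$. In particular, it equals
the limit for the matrices $X+(1+z^{(j)}/\sqrt N)\mathbf 1$.
\end{theorem}

\begin{proof}[Proof of both theorems]
We first show that the integral $Z_{N_f|0}$ belonging to $\E W$ stays away
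from zero. Let $\Delta_0=\Delta(0,1)$. By the Cauchy--Schwarz inequality,
\[
\big(\E\Delta_0^{N_f}\big)^2\le\E W\cdot\E\big[\Delta_0^{2N_f}/W\big].
\]
Apply Proposition~\ref{p} to the three expectations. The prefactors cancel,
and $Z_{2N_f|N_f}$ is bounded. It therefore suffices that $Z_{N_f|0}>0$ for
$B_f=0$ and $\mu_f=1$. In case (II) the integrand is then positive. In case
(I) the integral is a positive multiple of
$\int dU(\det U)^\nu e^{\tr U}e^{\tr U^*}$. This is positive by the
orthogonality of characters, because $e^{\tr U}$ is a sum of all polynomial
characters with positive coefficients.

Now put $y_i^{(j)}=(1+(\lambda_i^{(j)})^2)^{-1}$ and
$\gamma_j=\sum_iy_i^{(j)}$. For $x>-1$ let
\[
\zeta_j(x)=\prod_i\big(1+xy_i^{(j)}\big)^{-1}
=\frac{\Delta(B^{(j)},1)}{\Delta(B^{(j)},\sqrt{1+x})}.
\]
Proposition~\ref{p} gives
\begin{equation}\label{mom}
\E_W\prod_{a=1}^n\zeta_{j_a}(x_a)=\frac{Z_{N_f+n|n}}{Z_{N_f|0}}+O(N^{-1/5}).
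\end{equation}
Here each boson is accompanied by a fermion with the same $B$. The factors
$\Omega$ therefore cancel, and so do the factors $e^{\re z^2}$ omitted in
(\ref{ZI}). Hence (\ref{mom}) converges. Its limit involves the deterministic
matrices only through $(F_{jl})$ in case (I), and only through $(z^{(j)})$ in
case (II). Since $\zeta_j(-\frac12)\ge e^{\gamma_j/2}$, all moments of
$\gamma_j$ are bounded uniformly in $N$.

To conclude, we use the parameter space familiar from \cite{OV},
\[
\Theta=\Big\{(\gamma,y):\ 1\ge y_1\ge y_2\ge\dots\ge0,\ \sum_iy_i\le\gamma<\infty\Big\},
\]
with the product topology. Finite sequences are padded with zeros. The sets
$\{\gamma\le{\rm const}\}$ are compact, so the laws of
$(\gamma_j,y^{(j)})_{j\le k}$ are tight in $\Theta^k$. For $x>0$, extend
$\zeta$ to $\Theta$ by
\[
\zeta(x)=e^{-x\gamma}\prod_i\frac{e^{xy_i}}{1+xy_i}\in(0,1].
\]
This function is continuous, because $y_i\le\gamma/i$. Its values at rational
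$x>0$ determine a meromorphic function of $x$, hence the $y_i$ through the
poles, and then $\gamma$. The finite products of the $\zeta_j(x)$ thus form a
multiplicative class of bounded continuous functions that separates the points
of $\Theta^k$. Such a class determines probability measures. By (\ref{mom}),
the laws converge to a limit that depends only on the stated parameters.

If $u$ is continuous with compact support in $[0,\infty)$, then
$\int u\,d\rho_j$ extends to a continuous function on $\Theta$ that is bounded
by a multiple of $\gamma_j$. These integrals therefore converge jointly in
distribution, together with all mixed moments. This is the asserted
convergence.

Finally, $F(B,B')=\av{B^*B'}$ when $A=0$. When $A=\mathbf 1$, we have
$z(b\mathbf 1)\to b$.
\end{proof}

Let us return to the model of \cite{JSV}, where $\nu=N_f=0$, $A=t\mathbf 1$
with $0\le t<1$, and $B^{(j)}=b_j\mathbf 1$. Then $\Xi^2=1-t^2$ and $H=1$, so
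\begin{equation}
F_{jl}=(1-t^2)\,\bar b_jb_l+t^2\,\bar b_jb_l=\bar b_jb_l .
\end{equation}
The temperature drops out. Thus the singular values of the matrices
$X+(t+b_j/\sqrt N)\mathbf 1$, multiplied by $N\sqrt{1-t^2}$, have the same
joint limit for all $t<1$. No rescaling of the $b_j$ is needed.

The same $F_{jl}$ arises almost surely for $A=0$ and $B^{(j)}=b_jX'$, with
$X'$ an independent copy of $X$. Conditioning on $X'$ shows that the limiting
point processes are those of the quenched two-matrix model of \cite{ADOS}.
For $k=1$ and $N_f=0$ the form $F$ cancels from (\ref{ZI}), and we recover the
Bessel process of the chiral Gaussian unitary ensemble.

\section{Correlation functions for non-Gaussian entries}

In this section $\nu=N_f=0$. The entries of $X$ are independent copies of
$N^{-1/2}\chi$, where the complex random variable $\chi$ satisfies
\begin{equation}\label{chi}
\E\chi=\E\chi^2=0,\qquad \E|\chi|^2=1,\qquad
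\E|\chi|^r\le C_r\quad\text{for all }r .
\end{equation}

\begin{theorem}\label{t3}
Let $\nu=N_f=0$ and assume (\ref{chi}). The following hold with the same
limits as for Gaussian entries:

(a) Theorem~\ref{t1}, if $\|A\|$, $\|B^{(j)}\|$ and $1/\Xi$ are bounded;

(b) Theorem~\ref{t2}, if $A=\mathbf 1$ and $B^{(j)}=b_j\mathbf 1$ with fixed
$b_j\in\C$.
\end{theorem}

The proof uses two published local laws. We write $x\prec y$ if, for each
$\epsilon>0$, the probability that $|x|>N^\epsilon y$ decays faster than any
power of $N$. For $Y=A+\sqrt v\,X$ and $\eta>0$ let
\[
G(\eta)=\begin{pmatrix}-i\eta&Y\\Y^*&-i\eta\end{pmatrix}^{-1},\qquad
G_0(\eta)=\begin{pmatrix}-i\varrho&A\\A^*&-i\varrho\end{pmatrix}^{-1},
\]
where $\varrho>0$ is the unique solution of
\begin{equation}\label{dyson}
\eta=\varrho\,\big(1-v\,q(\varrho)\big),\qquad
q(\varrho)=\av{(A^*A+\varrho^2)^{-1}}.
\end{equation}
We state the laws for $v=1$; values of $v$ near $1$ follow by scaling. The
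bounds depend on the distribution of $\chi$ only through the constants $C_r$.
\begin{itemize}
\item[(L1)] \cite[Theorem 2.6]{CEHS} Suppose that $\|A\|$ is bounded and that
the self-consistent density at the origin, $\Xi/\pi$, is bounded below. For
$N^{-1+\epsilon}\le\eta\le1$ and any bounded deterministic matrix $O$,
\[
(G-G_0)_{\alpha\beta}\prec(N\eta)^{-1/2},\qquad
\av{(G-G_0)O}\prec(N\eta)^{-1}.
\]
\item[(L2)] \cite[Proposition 1]{CESedge}, based on \cite{AEK}. If
$A=t\mathbf 1$ with $t\in\C$ and $|t|=1+O(N^{-1/2})$, then for
$N^{-1}\le\eta\le1$,
\[
(G-G_0)_{\alpha\beta}\prec N^{-1/2}\eta^{-1/3}+(N\eta)^{-1}.
\]
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $\Phi$ be a product of factors $\zeta_j(x)$ with rational $x>0$, or a
power of some $\gamma_j$. By the argument of section 6, it suffices to show
that $\E\Phi$ has the Gaussian limit in the first case and is bounded in the
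second. Let $G_j$ be the resolvent for $Y(B^{(j)})$, and let
$\eta_0=1/(N\Xi)$. Then
\[
\gamma_j=\tfrac12\eta_0\im\tr G_j(\eta_0),\qquad
\zeta_j(x)=\exp\Big(-\int_{\eta_0}^{\eta_0\sqrt{1+x}}\im\tr G_j(\eta)\,d\eta\Big).
\]

\emph{Comparison of two distributions.} We use the Green function comparison
method \cite{TV4,EYY}, with the interpolation of \cite{KY}. Let $\tilde\chi$
also satisfy (\ref{chi}). Give the entries of $\sqrt NX$ the mixture of the
laws of $\chi$ and $\tilde\chi$ with weights $1-u$ and $u$. The local laws
hold uniformly in $u\in[0,1]$. The derivative of $\E\Phi$ in $u$ is the sum
over $(i,l)$ of the change in $\E\Phi$ when the single entry $\sqrt NX_{il}$
is switched from $\chi$ to $\tilde\chi$. We estimate each term by a Taylor
expansion about $X_{il}=0$.

A derivative of order $r\ge1$ of $\eta\tr G$ in $\re X_{il}$ and $\im X_{il}$
is a sum of products of one factor $\eta(G^2)_{\alpha\beta}$ and $r-1$ entries
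of $G$. All indices lie in $\{i,N+l\}$. The Ward identity gives
\[
\eta|(G^2)_{\alpha\beta}|\le(\im G_{\alpha\alpha}\,\im G_{\beta\beta})^{1/2}.
\]
By the resolvent identity, the bounds on entries obtained below persist when
$X_{il}$ is replaced by any number of modulus at most $N^{-1/3}$. Exceptional
events are negligible because $\|G\|\le1/\eta$.

\emph{Part (b).} Here $\eta\asymp N^{-3/4}$, and (\ref{dyson}) gives
$\varrho=O(N^{-1/4})$. By (L2), all entries of $G$ are $\prec N^{-1/4}$,
except those with $|\alpha-\beta|=N$, which are $\prec1$. Hence
$\eta\tr G\prec1$. The third derivatives of $\Phi$ are $\prec N^{-3/4}$ for
$i\ne l$ and $\prec1$ for $i=l$. Take $\tilde\chi$ Gaussian. Since two moments
match, the total change of $\E\Phi$ is at most
\[
N^{\epsilon}N^{-3/2}(N^2N^{-3/4}+N)\to0 .
\]
Theorem~\ref{t2} and its proof now give (b).

\emph{Part (a): adding a Gaussian component.} By (L1), all entries of $G$ are
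$\prec1$ at $\eta=N^{-1+\epsilon}$. The Ward identity shows that
$\eta\max_{\alpha,\beta}|G_{\alpha\beta}(\eta)|$ is nondecreasing in $\eta$.
As $\epsilon$ is arbitrary, the entries are also $\prec1$ at $\eta\asymp1/N$.
So are all derivatives of $\Phi$.

Let $\tau=N^{-a}$ with a small fixed $a>0$. Let
$\chi'=(1-\tau)^{-3/2}\iota\chi$, where $\iota$ is an independent Bernoulli
variable of mean $(1-\tau)^3$. Put
\[
\tilde\chi=\sqrt{1-\tau}\,\chi'+\sqrt\tau\,\chi_G ,
\]
with $\chi_G$ an independent standard complex Gaussian. Both $\chi'$ and
$\tilde\chi$ satisfy (\ref{chi}), with larger constants. The mixed moments of
$\chi$ and $\tilde\chi$ agree up to order three, and differ by $O(\tau)$ at
order four. Replacing $\chi$ by $\tilde\chi$ therefore changes $\E\Phi$ by at
most $N^\epsilon(\tau+N^{-1/2})\to0$.

After the replacement, condition on the matrix $X'$ built from $\chi'$. Then
$\tau^{-1/2}Y(B)$ is the Gaussian model with data
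\[
\hat A=\tau^{-1/2}Y',\qquad \hat B=\tau^{-1/2}B,\qquad Y'=A+\sqrt{1-\tau}\,X' .
\]
We mark its parameters by hats. We claim that, outside an event whose
probability is smaller than any power of $N$,
\begin{equation}\label{hat}
\|X'\|\le\tau^{-1},\quad
\tau^{-1/2}\hat\Xi=\Xi+O(N^{-1/2}\tau^{-1}),\quad
\hat F(\hat B,\hat B')=F(B,B')+O(N^{-1/4}\tau^{-C}).
\end{equation}

\emph{Part (a): proof of (\ref{hat}).} The first bound is the standard
estimate $\|X'\|\prec1$. The number $\hat\eta=\sqrt\tau\,\hat\Xi$ is the zero
of the decreasing function $\tau\av{(Y'^*Y'+\eta^2)^{-1}}-1$. For
$\eta\asymp\tau$, (L1) with $v=1-\tau$ shows that this function equals
\[
\frac{q(\varrho)-1}{1-(1-\tau)q(\varrho)}
\]
up to an error $\prec(N\tau)^{-1}$. Take $\varrho=\Xi\pm N^{-1/2}$. Then
$\eta=\tau\Xi+O(N^{-1/2})$ by (\ref{dyson}). The displayed term has size
$N^{-1/2}/\tau$ and opposite signs at the two points. Hence
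$\hat\eta=\tau\Xi+O(N^{-1/2})$, which is the second bound.

For the third bound, replace $A$ by $A_w=A+wB$ with small complex $w$. Let
$\Xi_w$ solve $\av{H_w}=1$, and put $\Pi(w)=\av{H_wA_w^*B'}$. Differentiating
the equation $\av{H_w}=1$ gives
$\partial_{\bar w}\Xi_w^2=-\overline{z(B)}/\sqrt\kappa$ at $w=0$. Consequently
\[
\partial_{\bar w}\Pi(0)=\av{HB^*(1-AHA^*)B'}+\overline{z(B)}z(B')=F(B,B').
\]
The same identity holds with hats, where
\[
\hat\Pi(w)=\av{(Y_w'^*Y'_w+\hat\eta_w^2)^{-1}Y_w'^*B'},\qquad Y'_w=Y'+wB .
\]
Consider the three points $w=0$, $N^{-1/4}$ and $iN^{-1/4}$. At each of them
the preceding paragraph allows us to replace $\hat\eta_w$ by $\tau\Xi_w$,
which corresponds to $\varrho=\Xi_w$. The averaged bound in (L1) then gives
$\hat\Pi(w)=\Pi(w)+O(N^{-1/2}\tau^{-C})$. Since $\hat\kappa\ge1$ and
$\hat\Xi\asymp\sqrt\tau$, implicit differentiation bounds the second
derivatives of $\hat\Pi$ by $\tau^{-C}$ on $|w|\le N^{-1/4}$. Those of $\Pi$
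are bounded. Difference quotients now give the third bound.

\emph{Part (a): conclusion.} All of this holds for each small fixed $a$, and
there are countably many $\Phi$. By a diagonal argument it also holds for a
sequence $a=a_N$ that tends to zero sufficiently slowly. Then
$\tau^{-1}=N^{o(1)}$. On the event (\ref{hat}), the conditioned model
satisfies (I) uniformly, with the same limit $(F_{jl})$. Its microscopic
eigenvalues differ from the $\lambda_i^{(j)}$ by the factor
$\hat\Xi/(\sqrt\tau\,\Xi)\to1$, which amounts to a change $o(1)$ of the
masses. Proposition~\ref{p} gives the required limits and bounds for the
conditional expectations of $\Phi$. The complementary event is negligible,
because $\zeta_j(x)\le1$ and $\gamma_j\le N$.
\end{proof}

\section{Conclusions}

Microscopic universality extends from one temperature to the joint spectrum at
finitely many temperatures within a distance of order $N^{-1/2}$. In the
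broken phase, the condensate $\Xi$ fixes the unit of the eigenvalues, and the
form $F$ fixes the geometry of the parameter space. In (\ref{ZI}), $F$ plays
the role that the squared pion decay constant has in the chiral Lagrangian
\cite{BA}. At the critical point $F$ has rank at most one in the limit, and
all perturbations with the same value of $z(B)$ produce the same limiting
spectrum.

Our results concern the unitary symmetry class, and the correlation functions
converge as measures. We have not treated nonzero topological charge in the
critical window. For non-Gaussian entries we have not treated sea quarks,
topology, or a non-scalar background at the critical point.

\appendix
\section{Two auxiliary estimates}

The first estimate is a form of a known inequality for block triangular
matrices. We include the short proof.

\begin{lemma}\label{lT}
For every $S>0$, the map (\ref{calA}) satisfies
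$\det(\cA^*\cA+\Xi^2)\ge\prod_a\det(A_a'^*A'_a+\Xi^2)$.
\end{lemma}

\begin{proof}
Write $S^{1/2}$ as a unitary matrix times a triangular one. Conjugation by the
unitary factor makes all $P_a$ triangular, with diagonal part $e_ae_a^*$. So
$\cA$ is unitarily equivalent to a block triangular matrix with diagonal
blocks $A'_a$. By the Cauchy--Binet formula, $\det(\cA^*\cA+\Xi^2)$ is the sum
of the squared moduli of all minors of this matrix, where minors of order $r$
have weight $\Xi^{2(nN-r)}$. Keep only the minors that use equally many rows
and columns from each block. They factorize, and their sum is the right-hand
side.
\end{proof}

\begin{lemma}\label{lG}
Let $\phi\in\C^{N\times n}$ be a centered circular Gaussian with covariance
$\cC/N$. For a positive definite $n\times n$ matrix $E$ put
$\E^E[u]=\E[\delta(\phi^*\phi-E)u(\phi)]$. Let $N$ be large.

(a) $\E^E[1]=O\big((\sqrt N\,\|\cC^{-1}\|)^{n^2}\big)$.

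\noindent Suppose in addition that $\cC-H\lesssim N^{-1/2}$, with $H$ acting
from the left. Then, uniformly in $E$:

(b) $(2\pi\kappa/N)^{n^2/2}\,\E^E[1]\approx
\exp\big(-\frac N{2\kappa}\tr(E-\E\phi^*\phi)^2\big)$.

(c) For a given $N\times N$ matrix $O\lesssim1$, we have
$\phi^*O\phi\approx\av{HO}1_n$ outside a set of $\E^E$-measure at most
$N^Ce^{-N^\epsilon}$.
\end{lemma}

\begin{proof}
Let a Hermitian $n\times n$ matrix $t$ act on $\phi$ from the right. Then
\[
\E\,e^{i\tr t\phi^*\phi}=\det(1-i\,\cC^{1/2}t\,\cC^{1/2}/N)^{-1}.
\]
The Hermitian operator $\cC^{1/2}t\,\cC^{1/2}$ has at least $N$ eigenvalues of
modulus at least $\|t\|/\|\cC^{-1}\|$. Hence
\begin{equation}\label{cf}
\big|\E\,e^{i\tr t\phi^*\phi}\big|\le
\Big(1+\frac{\|t\|^2}{N^2\|\cC^{-1}\|^2}\Big)^{-N/2}.
\end{equation}
Fourier inversion gives (a).

For (b), consider the characteristic function of
$\sqrt{N/\kappa}\,(\phi^*\phi-\E\phi^*\phi)$. By (\ref{cf}), the region
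$\|t\|>N^{C_2\epsilon}$ is negligible in the inversion integral if $C_2$ is
large. In the remaining region, its logarithm is
\[
-\frac{\tr(\cC t)^2}{2N\kappa}+O(N^{-1/2+C\epsilon})\approx-\tfrac12\tr t^2 ,
\]
where the first trace is over $\C^{N\times n}$ and the second over $\C^n$.
Fourier inversion gives (b).

For (c), the real and imaginary parts of each entry of $\phi^*O\phi$ are
Hermitian quadratic forms $(\phi,\mathcal O\phi)$. Normalize such a form by
$\|\cC\|\,\|\mathcal O\|\le1$, which costs a factor $\lesssim1$. Multiply the
density of $\phi$ by
\[
\exp\Big(\pm\sqrt N\big[(\phi,\mathcal O\phi)-N^{-1}\tr\cC\mathcal O\big]\Big).
\]
The result is at most $e^n$ times the Gaussian probability density with
inverse covariance $N(\cC^{-1}\mp N^{-1/2}\mathcal O)$, to which (a) applies.
By Markov's inequality, the set where the bracket exceeds $N^{-1/2+\epsilon}$
in modulus has $\E^E$-measure at most $N^Ce^{-N^\epsilon}$. Finally,
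$\E\,\phi^*O\phi\approx\av{HO}1_n$.
\end{proof}

\end{document}
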